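\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\uu}{\boldsymbol{u}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\C{\mathbf{C}}
\def\D{\mathbf{D}}
\def\F{\mathbf{F}}
\def\G{\mathbf{G}}
\def\I{\mathbf{I}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\N{\mathbf{N}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}
\def\T{\mathbf{T}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\e{\boldsymbol{e}}
\def\w{\boldsymbol{w}}
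\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\ze{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Contractivity of Plug-and-Play Operators\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) algorithms reconstruct an image by alternating a data-fitting step with a denoiser.
For a symmetric denoiser $\W$ and a forward model $\A$, Athalye, Chaudhury, and Kumar proved that PnP-ISTA and PnP-ADMM are contractive exactly when $\A$ annihilates no nonzero fixed vector of $\W$.
Their proof and its later variants follow the vectors whose length is preserved by each factor of the iteration. For PnP-ADMM, they use either a case analysis or an invertible denoiser.
We give a direct proof that needs neither.
The hypothesis says that $\W \prec \I + c\A^\top\!\A$ for every $c>0$; for each algorithm, we substitute this inequality and complete a square.
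The same few lines bound the contraction factors.
The companion theorem on inpainting with kernel denoisers follows by a change of coordinates, with its invertibility assumption removed.
We illustrate the bounds on an exactly solvable example.
\end{abstract}

\section{Introduction}

In inpainting, deblurring, and superresolution, an image $\boldsymbol{\xi}\in\Re^n$ is seen only through data $\bb=\A\boldsymbol{\xi}+\w$, with a known matrix $\A\in\Re^{m\times n}$ and noise $\w$.
The loss
\begin{equation}
\label{eq:loss}
f(\x)=\frac12\|\A\x-\bb\|_2^2
\end{equation}
usually has many minimizers, so prior information is needed.
Plug-and-play (PnP) methods supply it through a denoiser, which serves as the regularization step of an algorithm such as ISTA or ADMM \cite{sreehari}.

Contractivity of these methods was proved in \cite{ryu} for a class of denoisers when $f$ is strongly convex, which for \eqref{eq:loss} requires the null space $\cN(\A)$ to be trivial.
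Athalye, Chaudhury, and Kumar \cite{ack} found the exact condition for a symmetric linear denoiser $\W$: PnP-ISTA and PnP-ADMM are contractive in the Euclidean norm if and only if
\begin{equation}
\label{eq:null}
\cN(\I-\W)\cap\cN(\A)=\{\ze\}.
\end{equation}
They also proved contractivity in a weighted norm for inpainting with kernel denoisers, assuming for PnP-ADMM that $\W$ is invertible.

The proof in \cite{ack} first determines the vectors whose length is preserved by a symmetric nonexpansive matrix, and deduces a criterion for a product of two such matrices to be contractive.
This product lemma settles PnP-ISTA. For PnP-ADMM, a further argument with three cases is used, because $2\W-\I$ preserves length on the larger space $\cN(\I-\W)\oplus\cN(\W)$.
The shortest treatment we know is that of Sinha et al.\ \cite[Sec.~IV]{skac}, who restrict the product lemma to spectra in $(-1,1]$. Their ADMM theorem accordingly assumes an invertible denoiser, and they estimate the contraction factors in a separate analysis.
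The same lemma underlies the recent work \cite{msc}, where the denoiser in the Douglas--Rachford step is again invertible.

In this letter, we use \eqref{eq:null} as a matrix inequality, so that there is no equality case to examine. We obtain the following.
\begin{enumerate}[label=(\roman*)]
\item Both characterizations \cite[Theorems 1 and 2]{ack} follow by completing a square, for the full range of parameters and with singular denoisers included (Theorems \ref{thm:ista} and \ref{thm:admm}). Each proof is one chain of inequalities, and it ends in a bound on the contraction factor.
\item The result on kernel denoisers \cite[Theorem 3]{ack} is a special case of (i) in rescaled coordinates. In particular, it holds without invertibility (Theorem \ref{thm:kernel}).
\end{enumerate}

Section \ref{sec:background} sets up the two iterations. Section \ref{sec:results} contains the statements and their relation to earlier work, and Section \ref{sec:numerical} works out an example. The results of Section \ref{sec:results} are proved in the Appendix.

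\section{Background}
\label{sec:background}

Put $\Hs=\A^\top\!\A$ and $L=\|\A\|_2^2=\lambda_{\max}(\Hs)$, with the convention $2/L=\infty$ if $L=0$.
Given a linear denoiser $\W\in\Re^{n\times n}$ and a step size $\gamma>0$, PnP-ISTA is the iteration $\x_{k+1}=\W(\x_k-\gamma\nabla f(\x_k))$. It is affine, with linear part
\begin{equation}
\label{eq:P}
\P=\W\G,\qquad \G=\I-\gamma\Hs.
\end{equation}

For PnP-ADMM, fix $\rho>0$ and put $\B=\rho\Hs$. With the proximal map of $\rho f$ written out, the iteration from $\y_0,\z_0\in\Re^n$ reads
\begin{align*}
\x_{k+1}&=(\I+\B)^{-1}(\y_k-\z_k+\rho\A^\top\bb),\\
\y_{k+1}&=\W(\x_{k+1}+\z_k),\\
\z_{k+1}&=\z_k+\x_{k+1}-\y_{k+1}.
\end{align*}
We recall its standard reduction to one variable, the Douglas--Rachford form \cite{ryu,ack}.

\begin{proposition}
\label{prop:admm}
For $k\geqslant1$, the vectors $\uu_k=\y_k+\z_k$ satisfy $\y_k=\W\uu_k$ and $\uu_{k+1}=\R\uu_k+\rho(\I+\B)^{-1}\A^\top\bb$, where
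\begin{equation}
\label{eq:R}
\R=(\I+\B)^{-1}\T,\qquad \T=\B+(\I-\B)\W.
\end{equation}
\end{proposition}

Indeed, the last two updates give $\uu_{k+1}=\x_{k+1}+\z_k$ and $\y_{k+1}=\W\uu_{k+1}$. The first then gives $(\I+\B)\uu_{k+1}=\y_k+\B\z_k+\rho\A^\top\bb$, and $\y_k+\B\z_k=\T\uu_k$ for $k\geqslant 1$.
The matrix \eqref{eq:R} is the one written in \cite{ack} as $\frac12(\I+\F\V)$, with $\F=2(\I+\B)^{-1}-\I$ and $\V=2\W-\I$; to see this, multiply both by $\I+\B$.

If an affine iteration has linear part $\Q$ with $\|\Q\|<1$ in an induced norm, then it has a unique fixed point, and each step multiplies the distance to that point by at most $\|\Q\|$.
Thus $\|\P\|<1$ gives linear convergence of PnP-ISTA from every initialization. Likewise, $\|\R\|<1$ gives linear convergence of $\uu_k$, and hence of the PnP-ADMM reconstructions $\y_k=\W\uu_k$, with error $O(\|\R\|^k)$.

\section{Results and Discussion}
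\label{sec:results}

For symmetric matrices, $\M\preceq\N$ (resp.\ $\M\prec\N$) means that $\N-\M$ is positive semidefinite (resp.\ definite).
We write $\e=(1,\dots,1)^\top$. A stochastic matrix is one that has nonnegative entries and fixes $\e$; its spectral radius is $1$.

\subsection{Symmetric Denoisers}

\begin{definition}
A symmetric denoiser is a stochastic matrix $\W$ with $\W=\W^\top\succeq\ze$.
\end{definition}

Such a matrix satisfies $\ze\preceq\W\preceq\I$, which is the only property that Theorems \ref{thm:ista} and \ref{thm:admm} need. For $c>0$, define
\begin{equation}
\label{eq:mu}
\mu(c)=\lambda_{\min}(\I-\W+c\Hs).
\end{equation}

\begin{lemma}
\label{lem:order}
Let $\ze\preceq\W\preceq\I$ and $c>0$. Then
\begin{equation}
\label{eq:key}
\W^2\preceq\W\preceq\big(1-\mu(c)\big)\I+c\Hs,
\end{equation}
and $\mu(c)>0$ if and only if \eqref{eq:null} holds.
\end{lemma}

The obstacle to estimating $\P$ and $\R$ is that $\W$ and $\Hs$ need not commute. Inequality \eqref{eq:key} eliminates $\W$ and leaves a polynomial in $\Hs$.
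For PnP-ADMM, for example, replacing $\W^2$ by $\W$ in $\T\T^\top$ leads to the upper bound $\W+\B^2$. Under \eqref{eq:null}, the choice $c=2\rho$ then completes the square:
\[
\T\T^\top\preceq\W+\B^2\prec\I+2\B+\B^2=(\I+\B)^2 .
\]
By \eqref{eq:R}, this says that $\|\R\|_2<1$.
The equivalences in the next two theorems are those of \cite{ack}; the bounds come from retaining $\mu(c)$ in the calculation.

\begin{theorem}
\label{thm:ista}
Let $\ze\preceq\W\preceq\I$ and $0<\gamma<2/L$. Then
\begin{equation}
\label{eq:boundP}
\|\P\|_2\leqslant1-\tfrac12\,\mu\big(\gamma(2-\gamma L)\big),
\end{equation}
and $\|\P\|_2<1$ if and only if \eqref{eq:null} holds.
\end{theorem}

\begin{theorem}
\label{thm:admm}
Let $\ze\preceq\W\preceq\I$ and $\rho>0$. Then
\begin{equation}
\label{eq:boundR}
\|\R\|_2^2\leqslant1-\frac{\mu(2\rho)}{(1+\rho L)^2},
\end{equation}
and $\|\R\|_2<1$ if and only if \eqref{eq:null} holds.
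\end{theorem}

The applications in \cite{ack} use the following forward models. For inpainting, $\A$ is a nonzero diagonal matrix with entries in $\{0,1\}$. For deblurring, it is circulant and stochastic. For superresolution, it consists of a nonempty set of rows of a deblurring matrix.
In each case $\A$ is nonzero and nonnegative, so $\A\e\neq\ze$. Its row and column sums are at most $1$, so $L\leqslant\|\A\|_1\|\A\|_\infty\leqslant1$.
Since $\A\e\ne\ze$ gives \eqref{eq:null} whenever $\e$ spans $\cN(\I-\W)$, we recover \cite[Corollaries 1 and 2]{ack}.

\begin{corollary}
Suppose that the eigenvalue $1$ of a symmetric denoiser is simple. For each of the three forward models above, PnP-ISTA with $0<\gamma<2$ and PnP-ADMM with $\rho>0$ are contractive and converge linearly.
\end{corollary}

Two ingredients have clear precedents.
The matrix in \eqref{eq:mu} is, up to scale, the Hessian of the regularization-by-denoising objective \cite{red}. The observation that \eqref{eq:null} amounts to definiteness of a sum of two quadratic forms was used by Sinha and Chaudhury \cite[Theorem 3.2]{sc}, who worked with the pseudoinverse of $\W$ to prove strong convexity of the PnP objective.
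Also, the square in the proof of Theorem \ref{thm:ista} reproves $2\|\M\N\|_2\leqslant\|\M^2+\N^2\|_2$ for symmetric $\M,\N$, a case of the matrix arithmetic--geometric mean inequality \cite{bk}.
None of these results is assumed here.

One could also reach the two equivalences through the theory of averaged operators \cite{bc}, by showing that $\P$ and $\R$ are averaged, identifying their fixed spaces, and using compactness of the unit sphere. Inequality \eqref{eq:key} replaces these steps and supplies a constant as well.

\begin{remark}
The product lemma \cite[Lemma 1]{ack}, which we do not use, is a by-product. It states that symmetric $\M,\N$ of norm at most $1$ satisfy $\|\M\N\|_2<1$ exactly when no $\x\neq\ze$ has $\M^2\x=\N^2\x=\x$.
If there is no such $\x$, then $(\I-\M^2)+(\I-\N^2)\succ\ze$, and \eqref{eq:squareP} applies to $\M,\N$ in place of $\W,\G$, with $\theta=\frac12\|\M^2+\N^2\|_2<1$. If there is one, then $\M\N$ maps $\N\x$ to $\M\x$, and both vectors have length $\|\x\|_2$.
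\end{remark}

\subsection{Kernel Denoisers}

\begin{definition}
A kernel denoiser is a matrix $\W=\D^{-1}\K$ having $1$ as a simple eigenvalue, where $\K=\K^\top\succeq\ze$ has nonnegative entries and $\D=\diag(\K\e)\succ\ze$.
\end{definition}

Such a denoiser is stochastic but generally not symmetric. As in \cite{ack}, we use the norm $\|\x\|_\D=\|\D^{1/2}\x\|_2$, whose induced matrix norm is $\|\Q\|_\D=\|\D^{1/2}\Q\D^{-1/2}\|_2$, and the symmetric matrix
\[
\W_0=\D^{1/2}\W\D^{-1/2}=\D^{-1/2}\K\D^{-1/2}.
\]

\begin{theorem}
\label{thm:kernel}
For inpainting with any kernel denoiser, $\|\P\|_\D<1$ for all $0<\gamma<2$, and $\|\R\|_\D<1$ for all $\rho>0$. Hence both algorithms converge linearly. The bounds \eqref{eq:boundP} and \eqref{eq:boundR} hold in the norm $\|\cdot\|_\D$, with $\W_0$ in place of $\W$ in \eqref{eq:mu}.
\end{theorem}

The proof of \cite[Theorem 3]{ack} obtains $\|\R\|_\D<1$ from $\|\F\V\|_\D<1$, and this is where invertibility enters. The example in Section \ref{sec:numerical} shows that the latter inequality can fail for singular $\W$.

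\begin{remark}
The scaled PnP-ADMM operator studied in \cite{skac} is \eqref{eq:R} with $\B=\rho\D^{-1}\Hs$. Conjugation by $\D^{1/2}$ turns it into the ordinary operator for the pair $(\W_0,\A\D^{-1/2})$, for which \eqref{eq:null} reads $\A\e\neq\ze$. So Theorem \ref{thm:admm} also removes the invertibility assumption from \cite[Theorem 4]{skac}, which covers the scaled algorithm for all three forward models.
\end{remark}

\section{Numerical Results}
\label{sec:numerical}

We compare the bounds with exact values for the singular denoiser $\W=\e\e^\top/n$. It is both a symmetric denoiser and a kernel denoiser with $\D=\I$. Consider inpainting with a fraction $p\in(0,1)$ of the pixels observed, and take $\gamma=\rho=1$.
The normalized indicators of the observed and the missing pixels span a plane invariant under $\W$ and $\Hs$. In this basis, with $s=\sqrt{p(1-p)}$,
\[
\W=\begin{pmatrix}p&s\\ s&1-p\end{pmatrix},\quad
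\Hs=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
\P=\begin{pmatrix}0&s\\0&1-p\end{pmatrix},\quad
\R=\begin{pmatrix}1/2&0\\ s&1-p\end{pmatrix}.
\]
On the orthogonal complement, $\W=\P=\ze$ and $\R=\Hs/2$. Therefore
\[
\|\P\|_2=\sqrt{1-p},\quad \|\R\|_2=\frac{1+\sqrt{9-8p}}4,\quad
\mu(1)=1-\sqrt{1-p},\quad \mu(2)=\frac{3-\sqrt{9-8p}}2.
\]
Table \ref{tab:example} evaluates these formulas. The bounds are not attained, but as $p\to0$ their distance from $1$ has the correct order $p$.
Here $\V$ is orthogonal and $\F=\I-\Hs$, so $\|\F\V\|_2=1$ although $\R$ is a contraction.

\begin{table}[htbp]
\caption{Exact contraction factors and their upper bounds for inpainting with $\W=\e\e^\top/n$.}
\label{tab:example}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{PnP-ISTA} & \multicolumn{2}{c|}{PnP-ADMM}\\
\cline{2-5}
$p$ & $\|\P\|_2$ & bound from \eqref{eq:boundP} & $\|\R\|_2$ & bound from \eqref{eq:boundR}\\ \hline
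0.1 & 0.9487 & 0.9743 & 0.9659 & 0.9914\\ \hline
0.3 & 0.8367 & 0.9183 & 0.8923 & 0.9727\\ \hline
0.5 & 0.7071 & 0.8536 & 0.8090 & 0.9511\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

The contractivity theorems of \cite{ack} follow from the inequality $\W^2\preceq\W\prec\I+c\A^\top\!\A$ by completing a square. The calculation treats singular and invertible denoisers alike, and it proves contractivity and bounds the rate in one step.
It requires an inner product in which both the denoiser and the data step are self-adjoint. It therefore does not address the question, raised in \cite{ack}, of unscaled PnP with nonsymmetric kernel denoisers for deblurring and superresolution.

\appendix
\section{Appendix}

We use three elementary facts about symmetric matrices. First, $\M\preceq\N$ implies $\C\M\C\preceq\C\N\C$. Second, $\ze\preceq\M\preceq a\I$ implies $\M^2\preceq a\M$. Third, the null space of a sum of positive semidefinite matrices is the intersection of their null spaces. Recall also that $\|\Q\|_2^2=\lambda_{\max}(\Q^\top\Q)=\lambda_{\max}(\Q\Q^\top)$ for any $\Q$.

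\subsection{Proof of Lemma \ref{lem:order}}
\begin{proof}
The first inequality holds because $\ze\preceq\W\preceq\I$, and the second follows from the definition of $\mu(c)$. The matrix $(\I-\W)+c\Hs$ is positive semidefinite with null space $\cN(\I-\W)\cap\cN(\A)$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ista}}
\begin{proof}
Put $c=\gamma(2-\gamma L)>0$ and $\theta=1-\mu(c)/2$. Since $\Hs^2\preceq L\Hs$, we have $\G^2\preceq\I-c\Hs$. Adding \eqref{eq:key} gives $\W^2+\G^2\preceq2\theta\I$. Hence $\theta\geqslant0$ and
\begin{equation}
\label{eq:squareP}
\P^\top\P=\G\W^2\G\preceq2\theta\G^2-\G^4=\theta^2\I-(\theta\I-\G^2)^2\preceq\theta^2\I.
\end{equation}
This is \eqref{eq:boundP}, and $\theta<1$ under \eqref{eq:null}. Conversely, $\P$ fixes every vector in $\cN(\I-\W)\cap\cN(\A)$, so $\|\P\|_2<1$ forces \eqref{eq:null}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:admm}}
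\begin{proof}
Put $\mu=\mu(2\rho)$. By \eqref{eq:R} and \eqref{eq:key},
\begin{align*}
\T\T^\top&=\B^2+\B\W(\I-\B)+(\I-\B)\W\B+(\I-\B)\W^2(\I-\B)\\
&\preceq\B^2+\W-\B\W\B\\
&\preceq\B^2+2\B+(1-\mu)\I=(\I+\B)^2-\mu\I.
\end{align*}
The first inequality replaces $\W^2$ by $\W$ and collects terms. The second uses $\B\W\B\succeq\ze$ and $\W\preceq(1-\mu)\I+2\B$.
Multiplying on both sides by $(\I+\B)^{-1}$ gives $\R\R^\top\preceq\I-\mu(\I+\B)^{-2}$. As $\mu\geqslant 0$ and $\lambda_{\max}(\B)=\rho L$, this proves \eqref{eq:boundR}, and $\mu>0$ under \eqref{eq:null}.
Conversely, $\R$ fixes every vector in $\cN(\I-\W)\cap\cN(\A)$, so $\|\R\|_2<1$ forces \eqref{eq:null}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}
\begin{proof}
The matrix $\W_0$ is positive semidefinite and similar to the stochastic matrix $\W$, so $\ze\preceq\W_0\preceq\I$. Its fixed space is spanned by the positive vector $\D^{1/2}\e$, which $\A$ does not annihilate. Thus the pair $(\W_0,\A)$ satisfies \eqref{eq:null}, and $L=1$.
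Since the diagonal matrices $\Hs$ and $\D^{1/2}$ commute, conjugating \eqref{eq:P} and \eqref{eq:R} by $\D^{1/2}$ only replaces $\W$ by $\W_0$. Theorems \ref{thm:ista} and \ref{thm:admm} now give the assertions.
\end{proof}

\end{document}
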